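# A Short Proof that Counterfactual Fairness is Invariant under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a predictor is counterfactually fair depends on a causal model that the data do not determine. Braun, Peña and Daoud showed that this ambiguity is harmless when the structural equations are strictly monotone and the protected attribute is an unconfounded root: models with the same observed distribution and causal ordering then agree on all counterfactuals for that attribute. Their proof, like the alternative through triangular transport maps, works through conditional distributions one variable at a time. We give a self-contained proof whose core is a single expectation of a bounded function. It needs no quantile functions, auxiliary model or transport theorem. It also shows that the continuity assumptions of the theorem can be dropped.

**Keywords:** Counterfactual Fairness, Hidden Confounding, Triangular Maps

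## 1. Introduction

A predictor is counterfactually fair if changing a person's protected attribute would not change its prediction (Kusner et al., 2017). Checking this requires a causal model, and under hidden confounding many models fit the same data. The main theorem of Braun et al. (2026a, Theorem 8) gives conditions under which the choice among them does not matter.

A toy example shows why such a result should be easy. Take two equally large groups of applicants. Each applicant has a test score and an interview score, and no two have the same pair. A monotone causal model matches every applicant with a counterfactual self in the other group, and it respects the dictionary order of the score pairs. Given two such models, cross to the other group with the first and return with the second. This round trip permutes a group and preserves its order. If it moves some applicant up, it also moves that applicant's image up, and so on forever. That is impossible in a finite group, and the same holds for moving down. Hence the two models agree.

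We show that this argument works for arbitrary distributions once finiteness is replaced by an expectation. Our contributions are the following.

1. We prove the theorem using one bounded function, which the round trip strictly increases at every point that it moves. The round trip preserves the distribution, so almost no point moves.
2. The proof assumes neither continuity of the structural equations nor absolute continuity of the noise. It therefore includes discrete, mixed and perfectly dependent noise.

Section 2 fixes notation and Section 3 reviews earlier proofs. Section 4 states the theorem, Section 5 gives two examples on its scope, and Section 6 concludes. Appendix A contains the complete proof.

## 2. Background

We write $\overset{d}{=}$ for equality in distribution. The protected attribute $A$ takes values in an arbitrary measurable space and has law $P_A$. The other observed variables form a vector $X=(X_1,\dots,X_n)\in\mathbb R^n$.

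**Definition 1 (SCM)** *A structural causal model (SCM) with root $A$ and causal ordering $A,X_1,\dots,X_n$ consists of a joint law for $A$ and a noise vector $U\in\mathbb R^n$, together with equations*
$$X_i=f_i(U_i,\mathrm{Pa}_i),\qquad \mathrm{Pa}_i\subseteq\{A,X_1,\dots,X_{i-1}\},$$
*where each $f_i$ is measurable.*

Hidden confounding is represented by dependence among the coordinates of $U$. Evaluating the equations in order with $A=a$ and $U=u$ gives a vector $T_a(u)$, and we call $T_a$ the *solution map*. The observed vector and its counterfactual under the intervention $A\leftarrow b$ are
$$X=T_A(U),\qquad X_{A\leftarrow b}=T_b(U).$$

**Definition 2 (Counterfactual Equivalence)** *Two SCMs are* counterfactually equivalent under $A\leftarrow b$ *if they assign the same joint law to $(A,X,X_{A\leftarrow b})$.*

This joint law determines $P(Y_{A\leftarrow b}\mid E=e)$ for every observed variable $Y$ and every set $E$ of observed variables, up to the usual null set of values $e$. Definition 2 therefore implies the equivalence in Definition 4 of Braun et al. (2026a).

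## 3. Related Work

For one outcome, identification under monotonicity and independent noise is well established (Matzkin, 2003; Nasr-Esfahany et al., 2023). Chen and Du (2025) treat triangular monotone SCMs without hidden confounding, and Plečko and Meinshausen (2020) apply quantile preservation to fairness.

Braun et al. (2026a) allow dependent noise. They introduce a third model with independent uniform noise and express the structural equations through conditional distribution functions and their inverses. They then show that interventions preserve conditional noise ranks, and compare each given model with the third, variable by variable.

The shortest earlier route that we know uses the Knothe–Rosenblatt map. De Lara and Ganassali (2025, Proposition 4.4) identify the counterfactual maps of monotone acyclic SCMs with this map. Braun et al. (2026b) show, for triangular monotone diffeomorphisms and finitely many treatments, that the counterfactual map does not depend on the chosen noise law. This route places the difficulty in the uniqueness theorem for increasing triangular maps (Bogachev et al., 2005, Lemma 2.1). The standard proof of that theorem settles dimension one and then inducts on the dimension, disintegrating the measures at each step. Versions for laws with atoms also work with conditional laws (Backhoff et al., 2017; Covington and Miller, 2026).

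Our Lemma 11 is a form of this uniqueness theorem, so our contribution is its proof rather than its statement. Several ingredients are known:

- The link between triangular maps and the dictionary order appears in Santambrogio (2015, Section 2.3).
- Using the outcome at a reference value as the noise is a normalization of Matzkin (2003).
- Composing one model with the inverse of another to obtain a measure-preserving map is the approach of Xi and Bloem-Reddy (2023).
- It is standard in ergodic theory that a bounded function which never decreases along a probability-preserving map is almost surely invariant.

What we have not found in earlier work is the test function in Lemma 11, which treats all coordinates at once.

## 4. Counterfactual Equivalence under Hidden Confounding

### 4.1. Assumptions and Main Result

Let $\mathcal M$ and $\widetilde{\mathcal M}$ be SCMs with the same causal ordering and the same law of $(A,X)$. Tildes mark objects of the second model. The parent sets and noise laws may differ. We impose two assumptions on each model.

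**Assumption 3 (Strict Monotonicity)** *For each $i$ there is a measurable set $\mathcal S_i$ with $P(\mathrm{Pa}_i\in\mathcal S_i)=1$ such that the functions $f_i(\cdot,p)$, $p\in\mathcal S_i$, are all strictly increasing or all strictly decreasing.*

**Assumption 4** *The root $A$ is independent of $U$.*

These follow from Assumptions 6 and 7 of Braun et al. (2026a). There, $\mathcal S_i$ is the support of $\mathrm{Pa}_i$, and $A$ has no parents, so it can be placed first in the ordering. We do not need their further requirements that $f_i(\cdot,p)$ be continuous and $U_i$ absolutely continuous.

The original statement leaves the range of intervention values implicit. Some restriction is unavoidable (Section 5), so we spell it out.

**Definition 5 (Admissible Value)** *A value $b$ is* admissible *if (i) $T_b(U)\overset d=\tilde T_b(\tilde U)$, and (ii) in each model, under $A\leftarrow b$, every parent vector $\mathrm{Pa}_i$ lies in $\mathcal S_i$ almost surely.*

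The original proof uses both conditions at the intervention value: (i) through its Equation 1, and (ii) when it applies monotonicity in the counterfactual world. Admissibility is not an additional assumption on the models, as the first part of the theorem shows.

**Theorem 6** *Under Assumptions 3 and 4, $P_A$-almost every value is admissible. For every admissible $b$, the models $\mathcal M$ and $\widetilde{\mathcal M}$ are counterfactually equivalent under $A\leftarrow b$.*

For a discrete attribute this covers every value of positive probability. For a continuous attribute, the following complement removes the exceptional values. It is not used in the proof of Theorem 6.

**Proposition 7** *Suppose also that $A$ takes values in a separable metric space and that, in both models, each $\mathcal S_i$ is closed and $f_i$ is continuous on $\mathbb R\times\mathcal S_i$. Then every $b$ in the support of $P_A$ is admissible.*

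**Proof** Admissible values have full measure, so we can choose admissible $b_m\to b$. In either model, the parent vectors under all interventions $A\leftarrow b_m$ almost surely lie in the sets $\mathcal S_i$. Take limits in the equations in causal order. Closedness and continuity give condition (ii) at $b$, and $T_{b_m}(U)\to T_b(U)$ almost surely. Condition (i) then passes to the limit. ∎

**Consequence for Fair Prediction** The counterfactual fairness of a predictor $r(A,X)$ under $A\leftarrow b$ depends only on the law of $(A,X,X_{A\leftarrow b})$. The two models therefore give the same verdict. In particular, a predictor built from the noise that $\widetilde{\mathcal M}$ recovers from the data is fair in $\mathcal M$, even if $\widetilde{\mathcal M}$ wrongly assumes independent noise.

### 4.2. Idea of the Proof

For a nonzero $v\in\mathbb R^n$ whose first nonzero coordinate is $v_i$, define the *leading sign*
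$$\sigma(v)=\operatorname{sign}(v_i)\,\mathbf e_i,$$
where $\mathbf e_i$ is the $i$th unit vector, and set $\sigma(0)=0$. Thus $\sigma(z'-z)$ records where two vectors first differ and in which direction. A map $g$ *preserves leading signs on $D$* if
$$\sigma\big(g(z')-g(z)\big)=\sigma(z'-z)\qquad\text{for all }z,z'\in D.$$

Solution maps of increasing equations have this property, and so does the round trip $R$ of Section 1. Hence $s(z)=\sigma(R(z)-z)$ takes the same value at $z$ and at $R(z)$. It follows that
$$\varphi(z)=\langle s(z),\arctan z\rangle,$$
with $\arctan$ applied coordinatewise, satisfies $\varphi(R(z))>\varphi(z)$ whenever $R(z)\ne z$. But $R$ preserves the distribution and cannot raise the mean of $\varphi$. Appendix A carries this out without assuming that the solution maps are onto.

**Remark 8** *The table compares the three arguments when each is written out in full. In ours, the causal ordering serves only to establish the deterministic Lemma 10.*

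| | Braun et al. (2026a) | Transport route | Appendix A |
|---|---|---|---|
| Conditions on | $A,X_1,\dots,X_{i-1}$ for each $i$ | $A,X_1,\dots,X_{i-1}$ for each $i$ | $A$ only |
| Compares coordinates | one at a time | one at a time | all at once |
| Main tools | a third model, conditional distribution functions and their inverses | one-dimensional uniqueness, disintegration, induction | one bounded function |

## 5. Examples

**Example 1: Null Sets Cannot Be Avoided** Let $A$ and $U$ be independent standard normal variables. Take $X=U$ in one model and $X=U+\mathbf 1\{A=0\}$ in the other. The models have the same observed law and satisfy our assumptions as well as the original ones. Yet under $A\leftarrow0$ they give the laws $\mathcal N(0,1)$ and $\mathcal N(1,1)$. Likewise, solving for the noise from the evidence $A=0$, $X=x$ gives $x$ in one model and $x-1$ in the other. The original theorem must therefore also be read up to null sets of intervention values and evidence.

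**Example 2: Perfect Confounding** Let $U_1=U_2$ be standard normal and independent of $A$, with $X_1=A+U_1$ and $X_2=X_1+U_2$. Each noise term is absolutely continuous, but $X_2=2X_1-A$ is determined by its predecessors. No strictly monotone model with this ordering and independent uniform noise produces this law, so the third model of the original proof does not exist. Theorem 6 and its proof apply without change.

## 6. Conclusion

The invariance of counterfactual fairness under hidden confounding follows from one property of monotone models: an intervention on the root preserves where two members of a group first differ and in which direction. A bounded test function turns this property into identification, with no regularity of the noise law. It would be useful to know whether a quantitative version of the argument bounds unfairness when a fitted model matches the data only approximately.

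## Appendix A. Technical Proofs

Lemmas 9 and 10 unpack the assumptions. Lemma 11 is the main step.

**Lemma 9** *$P_A$-almost every value is admissible.*

**Proof** By Assumption 4, both $P(T_a(U)\in B)$ and $P(\tilde T_a(\tilde U)\in B)$ are versions of $P(X\in B\mid A=a)$. For almost every $a$ they therefore agree on all the countably many rational boxes $B$, which gives (i). Again by independence, the probability that $\mathrm{Pa}_i\notin\mathcal S_i$ under $A\leftarrow a$ has $P_A$-integral $P(\mathrm{Pa}_i\notin\mathcal S_i)=0$, which gives (ii). ∎

**Normalization** In each model, rewrite every decreasing equation in terms of $-U_i$, and set $f_i(u,p)=u$ for $p\notin\mathcal S_i$. This preserves Assumption 4. It leaves $X$, and $X_{A\leftarrow b}$ for each admissible $b$, almost surely unchanged. We may thus assume that every $f_i(\cdot,p)$ is strictly increasing.

**Lemma 10** *Each $T_a$ preserves leading signs on $\mathbb R^n$ and has a left inverse $L_a:\mathbb R^n\to\mathbb R^n$, with $L_a(x)$ jointly measurable in $(a,x)$. The same holds in $\widetilde{\mathcal M}$.*

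**Proof** If $u$ and $u'$ first differ at coordinate $i$, then the first $i-1$ equations return the same values for both. The $i$th equation thus has the same parent values, and it is strictly increasing in its noise. This is the first claim. For the second, read the parent values $p_i$ off $(a,x)$ and put
$$L_a(x)_i=\sup\{q\in\mathbb Q: f_i(q,p_i)<x_i\},$$
replacing $\pm\infty$ by $0$. This is measurable. If $x=T_a(u)$, the set equals $\{q\in\mathbb Q:q<u_i\}$, so $L_a(x)=u$. ∎

**Lemma 11** *Let $Z$ be a random vector that lies almost surely in a Borel set $D\subseteq\mathbb R^n$. Let $g,h,k:\mathbb R^n\to\mathbb R^n$ be Borel maps such that $g$ and $h$ preserve leading signs on $D$ and $k(g(z))=z$ on $D$. If $g(Z)\overset d=h(Z)$, then $g(Z)=h(Z)$ almost surely.*

**Proof** Put $Z'=k(h(Z))$. Applying $y\mapsto(k(y),y)$ to $h(Z)\overset d=g(Z)$ gives $(Z',h(Z))\overset d=(Z,g(Z))$. Hence $Z'\overset d=Z$, and almost surely $Z'\in D$ and $g(Z')=h(Z)$.

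Let $s(z)=\sigma(h(z)-g(z))$. Almost surely,
$$s(Z)=\sigma\big(g(Z')-g(Z)\big)=\sigma(Z'-Z)=\sigma\big(h(Z')-h(Z)\big)=s(Z').$$
The bounded Borel function $\varphi(z)=\langle s(z),\arctan z\rangle$ therefore satisfies
$$0=\mathbb E\big[\varphi(Z')-\varphi(Z)\big]=\mathbb E\,\big\langle\sigma(Z'-Z),\ \arctan Z'-\arctan Z\big\rangle .$$
The inner product is zero if $Z'=Z$, and it equals $|\arctan Z'_i-\arctan Z_i|>0$ if the two vectors first differ at $i$. So $Z'=Z$ and $h(Z)=g(Z')=g(Z)$ almost surely. ∎

**Proof of Theorem 6** The first claim is Lemma 9. Fix an admissible $b$, and let $\nu$ be the common law of $Z=T_b(U)$ and $\tilde Z=\tilde T_b(\tilde U)$. Set
$$g_a=T_a\circ L_b,\qquad h_a=\tilde T_a\circ\tilde L_b .$$
Then $(A,X,X_{A\leftarrow b})$ equals $(A,g_A(Z),Z)$ in $\mathcal M$ and $(A,h_A(\tilde Z),\tilde Z)$ in $\widetilde{\mathcal M}$. By Assumption 4, both $(A,Z)$ and $(A,\tilde Z)$ have law $P_A\otimes\nu$. By Lemma 9 and Fubini's theorem, it thus suffices to show that $g_a=h_a$ holds $\nu$-almost everywhere for each admissible $a$.

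The range of $T_b$ is the Borel set $\{z:T_b(L_b(z))=z\}$ and has $\nu$-measure one. The range of $\tilde T_b$ is likewise Borel with $\nu$-measure one. Let $D$ be their intersection. For $z=T_b(u)$ and $z'=T_b(u')$ in $D$, Lemma 10 gives
$$\sigma\big(g_a(z')-g_a(z)\big)=\sigma\big(T_a(u')-T_a(u)\big)=\sigma(u'-u)=\sigma(z'-z).$$
In the same way, $h_a$ preserves leading signs on $D$. The map $k=T_b\circ L_a$ satisfies $k(g_a(z))=z$ on $D$. Finally, since $a$ is admissible,
$$g_a(Z)=T_a(U)\overset d=\tilde T_a(\tilde U)=h_a(\tilde Z)\overset d=h_a(Z).$$
Lemma 11 now gives $g_a=h_a$ $\nu$-almost everywhere. ∎
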